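# Committed Horizon Control: A Short Proof by Cutting the Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization with switching costs when the learner has noisy forecasts. Chen, Comden, Liu, Gandhi and Wierman bounded the expected gap between Committed Horizon Control (CHC) and the offline optimum. Their proof changes the optimal trajectory into an online one through a sequence of intermediate trajectories. We give a simpler proof, based on one observation: each controller averaged by CHC is the *exact offline minimizer* of a surrogate cost, in which the switching cost is cut in two at every replanning time. Evaluating the surrogate at two trajectories gives the theorem with its original constants, for every window and commitment level. The proof needs no intermediate trajectories, no telescoping sum and no triangle inequality.

## 1. INTRODUCTION

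Online convex optimization (OCO) with switching costs asks a learner to choose one action per round. The learner pays a convex stage cost for the action and a second cost for moving to it. Whether a move is worthwhile depends on later rounds, so practical algorithms plan from forecasts. They must then decide how long to follow a plan before replacing it.

Committed Horizon Control, introduced by Chen et al. [3], makes this decision a parameter. It runs $v$ staggered controllers and plays their average. Each controller plans $w$ rounds ahead and follows its plan for $v\le w$ rounds. The main theorem of [3] bounds the expected excess cost of CHC by two terms: a switching term $2T\beta D/v$, and a noise term that involves only forecasts made at most $v$ rounds ahead.

**The existing proof.** The simplest earlier proof that we know for general $v\le w$ is the original one [3, Appendix B.1]. It overwrites the offline optimum with a controller's actions, one block of $v$ rounds at a time. At each step it expands the change in total cost, substitutes an optimality inequality for the block, and combines the remaining boundary terms by the triangle inequality. It then telescopes these changes and averages over the controllers.

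**Contributions of this paper.** We replace this construction by a single comparison. From the true cost $C$ we form a surrogate $\widehat C$ that the controller's whole trajectory $x$ minimizes. If $x^*$ is the offline optimum, then
$$
C(x)-\text{error}\;\le\;\widehat C(x)\;\le\;\widehat C(x^*)\;\le\;C(x^*)+\text{error}+2\beta D\cdot(\text{number of cuts}).
$$
The outer inequalities hold term by term, so there is nothing to cancel. The theorem follows by averaging. In summary:

- We give a short, self-contained proof of the main theorem of [3] (Theorem 1, proved in Appendix B.1).
- The proof applies to every nonnegative convex switching cost that is bounded on the action space.
- The same surrogate gives the strongly convex bound of [3] (Theorem 2).
- An example shows that the factor 2 in the switching term cannot be improved (Appendix A).

## 2. PROBLEM FORMULATION

We work in the model of [3].

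### 2.1 OCO with switching costs

Let $F\subset\mathbb R^n$ be compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$. Moving from $a$ to $b$ costs $d(a,b)=\beta\|b-a\|$, so $0\le d\le\beta D$ on $F\times F$. Given parameters $y_1,\dots,y_T\in\mathbb R^m$, a trajectory $u\in F^T$ costs
$$
C(u)=\sum_{t=1}^T h(u_t,y_t)+\sum_{s=0}^{T-1}d(u_s,u_{s+1}),\qquad u_0=0. \tag{1}
$$
The starting point need not lie in $F$. The stage cost $h\ge0$ is convex in its first argument. For some $G\ge 0$ and $0<\alpha\le1$, it satisfies
$$
|h(a,y)-h(a,y')|\le G\|y-y'\|_2^\alpha\qquad\text{for all }a\in F\text{ and all }y,y'. \tag{2}
$$

### 2.2 Modeling prediction noise

Let $y_{t|\tau}$ be the forecast of $y_t$ issued at time $\tau<t$. In the noise model of [2, 3],
$$
y_t-y_{t|\tau}=\sum_{s=\tau+1}^{t}f(t-s)e(s). \tag{3}
$$
The matrices $f(0)=I,f(1),f(2),\dots$ are deterministic. The vectors $e(1),e(2),\dots$ are centered and uncorrelated, with common covariance $R_e$. We put $e(s)=0$ for $s\le0$, so forecasts dated before time zero equal the initial forecasts $\hat y_t=y_{t|0}$. Define
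$$
\|f_j\|^2=\sum_{i=0}^{j}\operatorname{tr}\!\big(R_e f(i)^{\mathsf T}f(i)\big). \tag{4}
$$

### 2.3 The competitive difference

For each realization of the noise, let $x^*$ minimize $C$, and write $\mathrm{cost}(OPT)=C(x^*)$. The *competitive difference* of an algorithm is the supremum, over initial forecasts $\hat y$, of its expected excess cost over $OPT$. As in [3], the minima defining $OPT$ and the algorithms are taken to be attained. Ties may be broken by any measurable rule.

## 3. ALGORITHM DESIGN

### 3.1 Earlier algorithms and their analyses

Receding Horizon Control (RHC) replans in every round. Fixed Horizon Control (FHC) follows each plan to its end. Lin, Liu, Wierman and Andrew [8] introduced Averaging Fixed Horizon Control (AFHC), which averages staggered copies of FHC. They compared each copy with the optimum window by window and then used convexity. Chen et al. [2] extended this analysis to noisy forecasts with quadratic stage costs.

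Later window-by-window arguments include those of Goel, Chen and Wierman [4] for strongly convex costs and of Wang et al. [9] for windows of varying length. All of these concern plans that are executed in full. When $v<w$, the discarded part of a plan influences the executed part, and this is the additional difficulty handled in [3]. Li and Li [6] also treat noisy forecasts, but for a gradient method under smoothness and strong convexity.

Our proof keeps three ingredients of the earlier analyses:

- averaging by convexity [8];
- the second-moment computation for (3) [2, 3];
- the remark that the executed part of a plan is optimal when the rest is held fixed [3].

The closest precedent that we know for reading a controller as an offline minimizer is the Synchronized FHC algorithm of Lin, Goel and Wierman [7]. It pins the action at periodic times, which separates the offline problem into windows. That work modifies the algorithm and assumes exact forecasts, whereas our separation occurs only in the analysis. Averaging over shifted cuts is also the idea of the shifting technique for approximation schemes [1, 5]. Bounding the true cost of a surrogate's minimizer by two approximation errors is standard in learning theory.

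### 3.2 Committed Horizon Control

Fix integers $1\le v\le w$. The following algorithms are those of [3].

**Algorithm 1 (FHC with limited commitment).** Controller $k\in\{0,\dots,v-1\}$ starts at $x^{(k)}_0=0$. At each time $\tau\equiv k\pmod v$ with $-v<\tau<T$, it computes a *plan* minimizing
$$
\sum_{t=\max(\tau,0)+1}^{\min(\tau+w,\,T)}\Big(h(u_t,y_{t|\tau})+d(u_{t-1},u_t)\Big) \tag{5}
$$
over $u_t\in F$. The action preceding the window is fixed at $x^{(k)}_{\max(\tau,0)}$. On the *block* $\{\tau+1,\dots,\tau+v\}\cap\{1,\dots,T\}$, the planned actions become $x^{(k)}_t$. The rest of the plan is discarded.

**Algorithm 2 (Committed Horizon Control).** In round $t$, play $\frac1v\sum_{k=0}^{v-1}x^{(k)}_t$.

The case $v=1$ is RHC, and $v=w$ is AFHC. In (5), plans contain only rounds of the instance. This convention is implicit in [3], and Appendix A shows that the bound stated there requires it.

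## 4. AVERAGE-CASE ANALYSIS

Consecutive blocks of controller $k$ meet at its *cuts*,
$$
S_k=\{s\in\{1,\dots,T-1\}: s\equiv k \pmod v\}.
$$
In the true cost, the blocks on either side of a cut $s$ interact only through $d(u_s,u_{s+1})$. The controller never optimizes both arguments of this term together. The old plan chooses $u_s$ while expecting to move next to an action of its own. The new plan chooses $u_{s+1}$ from a starting point that is already fixed.

If we put these two moves in place of the true one, the blocks become independent, and the controller solves each of them exactly. This leads to the following bound. Proofs are in Appendix B.

**Theorem 1.** *Under (2) and (3), for all $T\ge1$, all $1\le v\le w$ and all initial forecasts,*
$$
\mathbb E\,\mathrm{cost}(CHC)\le\mathbb E\,\mathrm{cost}(OPT)+\frac{2(T-1)\beta D}{v}+\frac{2GT}{v}\sum_{j=0}^{v-1}\|f_j\|^\alpha. \tag{6}
$$

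This is Theorem 1 of [3], with $T-1$ in place of $T$ in the switching term. Each factor 2 has a direct meaning. A cut produces two moves, and a forecast error is paid twice, once along the controller's trajectory and once along the optimal one.

**Other switching costs.** The proof uses only that $d$ is jointly convex, nonnegative and bounded on $F\times F$. So (6) holds for every such $d$, with $\beta D$ replaced by $\sup_{F\times F}d$. Examples include squared norms and the one-sided cost of turning servers on. Convexity of $h$ in $y$, which is assumed in [3], is not needed.

**Strong convexity.** Call $h$ *$\mu$-strongly convex*, for $\mu>0$, if for all $a,b\in F$, all $y$ and all $\theta\in[0,1]$,
$$
h((1-\theta)a+\theta b,y)\le(1-\theta)h(a,y)+\theta h(b,y)-\tfrac\mu2\theta(1-\theta)\|a-b\|^2 .
$$
The first-order condition used in [3] implies this one: apply it at $(1-\theta)a+\theta b$ toward each of $a$ and $b$, and take the weighted average. Under this assumption the diameter drops out of the bound.

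**Theorem 2.** *If $h$ is also $\mu$-strongly convex, then (6) holds with $\beta D$ replaced by $\beta^2/\mu$.*

This implies Theorem 6 of [3], which is stated there without the factor $1/v$ on the noise term.

## 5. CONCLUDING REMARKS

A controller with limited commitment is offline optimal for a nearby problem, and the guarantee for CHC measures how far that problem is from the true one. The discarded part of each plan enters only through its first action. This explains why neither $w$ nor the quality of forecasts beyond $v$ rounds appears in (6).

The noise model is used only in the last step of the proof. The bound (9) below therefore holds for arbitrary forecasts. It also supplies the inequality from which the concentration analysis of [3] begins.

## APPENDIX

## A. TWO EXAMPLES

Neither example is used in the proofs. Both have $F=[0,1]$ and $\beta=D=1$.

**The factor 2 in the switching term is optimal.** Fix $v\ge1$, $0<a<2/v$ and $0<\varepsilon<1$. Let $w=v+1$ and $h(x,y)=x+(1-x)|y|$, so that $G=\alpha=1$. Take $\hat y=0$, and let the $e(t)$ be independent and uniform on $\{\pm\varepsilon\}$. Let $f(0)=1$, $f(v)=(1+a)/\varepsilon$, and $f=0$ elsewhere. Theorem 1 bounds the expected excess cost per round by $2/v+2\varepsilon$.

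Consider a plan that starts from $0$ at a time $\tau\le T-v-1$. Its forecasts on the block have absolute value at most $1+a$, so the predicted stage costs there have slope at least $-a$. Its forecast for round $\tau+v+1$ is $0$, so the slope in that round is $1$.

If a candidate plan has maximum $M$ and last action $\ell$, its switching cost is at least $2M-\ell$. Its objective therefore exceeds that of the zero plan by at least
$$
(2M-\ell)-avM+\ell=(2-av)M .
$$
Hence the zero plan is the unique minimizer. By induction, CHC plays $0$ in every round $t\le T-v$.

Since $\mathbb E|y_t|=1+a$ for $t>v$, the expected cost of CHC is at least $(1+a)(T-2v)$. Always playing $1$ costs $T+1$. The expected excess per round is thus at least $a-o(1)$ as $T\to\infty$. Letting $a\uparrow2/v$ and $\varepsilon\downarrow0$ proves the claim for every $v$.

**Plans that run past round $T$.** Suppose the upper limit in (5) were $\tau+w$. Take $T=1$, $v=3$, $w=7$ and $h(x,y)=(1-x)/4$, so that $G$ may be arbitrarily small. Each controller plans over $L\ge5$ rounds. A plan with maximum $M$ costs at least $M+L(1-M)/4\ge1$, and only the constant plan $1$ attains this cost. So CHC pays $1$, while $OPT$ pays $1/4$. The gap $3/4$ exceeds $2T\beta D/v=2/3$, so the bound of [3] fails for this variant.

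Our proof covers the variant at an extra cost of $\beta D$ in (6). If the last plan contains an action $b_T$ for round $T+1$, add the term $d(u_T,b_T)\in[0,\beta D]$ to (7) below.

## B. PROOF OF ANALYTIC RESULTS

### B.1 Proof of Theorem 1

Fix a realization of the noise and a controller $k$, and write $x=x^{(k)}$. Let $z_t$ be the forecast of $y_t$ used by the plan that chose $x_t$. For a cut $s\in S_k$, let $b_s$ be the discarded action for round $s+1$ in the plan that chose $x_s$. For $u\in F^T$, with $u_0=0$, define
$$
\widehat C(u)=\sum_{t=1}^T h(u_t,z_t)+\sum_{\substack{0\le s<T\\ s\notin S_k}}d(u_s,u_{s+1})+\sum_{s\in S_k}\Big[d(u_s,b_s)+d(x_s,u_{s+1})\Big]. \tag{7}
$$
Here $z_t$, $b_s$ and $x_s$ are constants. If $v=w$, nothing is discarded and the terms $d(u_s,b_s)$ are omitted.

*The trajectory $x$ minimizes $\widehat C$.* Indeed, each term of (7) contains variables from only one block. The terms of a given block are, up to an additive constant, its planning objective (5) with the discarded actions held at their planned values. The plan is optimal, so $x$ minimizes these terms on every block.

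By (2), replacing $y$ by $z$ changes the total stage cost of any trajectory by at most $E_k=G\sum_{t=1}^T\|y_t-z_t\|_2^\alpha$. Each bracket in (7) is at most $2\beta D$, and at $u=x$ it is at least the true switching cost $d(x_s,x_{s+1})$. Therefore
$$
C(x)-E_k\;\le\;\widehat C(x)\;\le\;\widehat C(x^*)\;\le\;C(x^*)+E_k+2\beta D\,|S_k|. \tag{8}
$$

Now average over $k$. The sets $S_k$ partition $\{1,\dots,T-1\}$. In round $t$, the $v$ controllers use the forecasts $y_{t|t-1},\dots,y_{t|t-v}$, one each. Since $C$ is convex,
$$
\mathrm{cost}(CHC)\le\frac1v\sum_{k=0}^{v-1}C(x^{(k)})\le C(x^*)+\frac{2(T-1)\beta D}{v}+\frac{2G}{v}\sum_{t=1}^T\sum_{j=0}^{v-1}\|y_t-y_{t|t-j-1}\|_2^\alpha. \tag{9}
$$

Finally, the summands in (3) are centered and uncorrelated, so
$$
\mathbb E\|y_t-y_{t|t-j-1}\|_2^2=\sum_{i=0}^{j}\mathbb E\|f(i)e(t-i)\|_2^2\le\|f_j\|^2 .
$$
Concavity of $r\mapsto r^{\alpha/2}$ gives $\mathbb E\|y_t-y_{t|t-j-1}\|_2^\alpha\le\|f_j\|^\alpha$. Taking expectations in (9) proves (6). ∎

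### B.2 Proof of Theorem 2

Keep the notation above, and let $r_t=\|x_t-x^*_t\|$. For $0<\theta<1$, minimality of $x$ and strong convexity give
$$
\widehat C(x)\le\widehat C((1-\theta)x+\theta x^*)\le(1-\theta)\widehat C(x)+\theta\widehat C(x^*)-\tfrac\mu2\theta(1-\theta)\sum_t r_t^2 .
$$
Rearranging, dividing by $\theta$ and letting $\theta\to0$, we obtain $\widehat C(x)\le\widehat C(x^*)-\frac\mu2\sum_t r_t^2$.

For $s\in S_k$, let $P_s(u)$ be the bracket in (7) minus $d(u_s,u_{s+1})$. Then $|\widehat C(u)-C(u)-\sum_{s\in S_k} P_s(u)|\le E_k$ for every $u$. By the triangle inequality,
$$
P_s(x^*)-P_s(x)=\big[d(x^*_s,b_s)-d(x_s,b_s)\big]+\big[d(x_s,x^*_{s+1})-d(x^*_s,x^*_{s+1})\big]\le2\beta r_s ,
$$
where the first bracket is absent if $v=w$. Combining these estimates and completing the square, as in [3], we get
$$
C(x)-C(x^*)\le2E_k+\sum_{s\in S_k}\Big(2\beta r_s-\tfrac\mu2r_s^2\Big)\le2E_k+\frac{2\beta^2}{\mu}|S_k| .
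$$
This is the bound given by (8), with $\beta^2/\mu$ in place of $\beta D$. Averaging over $k$ and taking expectations as in Appendix B.1 completes the proof. ∎
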